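# Rate of Convergence of a Reduced Gradient Method with a Random Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou [1] proved that a reduced gradient method for

$$(P)\qquad \min_{x\in R} f(x),\qquad R=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\qquad \operatorname{rank}A=m,$$

converges linearly once it has stopped pivoting, if $R$ is non-degenerate and $f$ is smooth and strongly convex. The ratio depends on the last basis. The method of this paper keeps pivoting. A step reads one random column of the tableau and one component of the reduced gradient, and the leaving variable is drawn by a random ratio test.

Put $d=n-m$. For every $A$, the edge directions met in $O(d\log^3d)$ consecutive pivots are shown to form a nearly tight frame of $\ker A$ with high probability. Suppose that $R$ is bounded, a positive feasible point is given, and $f$ is twice continuously differentiable and strongly convex with condition number $\kappa$. Then, with high probability, accuracy $\varepsilon$ is reached in $d(\kappa+\sqrt{n\kappa})$ pivots, up to factors logarithmic in $n$, $\kappa$, $1/\varepsilon$ and two scale parameters. Non-degeneracy is not needed. For linear $f$ the count is $d\sqrt n$, up to the same factors. On some quadratic problems, random steps in any fixed basis are slower, in the worst case, by nearly $\sqrt d$ than steps with pivoting.

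## I Hypotheses and Notations

Let $A$ be an $m\times n$ matrix of rank $m$, let $V=\ker A$, and let $d=n-m\ge2$. The following hypotheses are used for the Algorithm, Lemmas 5–6 and Theorems 4–5.

(H1) $R$ is bounded, and a point $x^1\in R$ with $x^1>0$ is given.

(H2) $f$ is twice continuously differentiable near $R$. A diagonal matrix $D\ge0$ and a number $\kappa\ge1$ are given such that

$$v^TDv\le v^T\nabla^2f(x)v\le\kappa\,v^TDv\qquad(x\in R,\ v\in V).$$

A non-degenerate polyhedron always contains a positive point. Strong convexity is the case where $D$ is a positive multiple of the identity, and linear programming is the case $D=0$, $\kappa=1$. We also suppose that two bounds are known:

$$\Gamma\ge\max_{x\in R}\max_i x_i/x^1_i,\qquad \Delta\ge\max_Rf-\min_Rf .$$

Only their logarithms enter the estimates. Arithmetic is exact.

As in [1], $A^J$ consists of the columns indexed by $J$. For a basis $I$ with complement $\bar I$, the tableau is $T(I)=(A^I)^{-1}A$. For $j\in\bar I$, the *edge vector* $c=c(I,j)\in V$ has $c_j=1$, $c_I=-T^j(I)$ and all other entries zero. Thus $\nabla f(x)^Tc$ is the $j$-th component of the reduced gradient.

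For positive weights $w_i$ we write $\langle u,v\rangle_w=\sum w_iu_iv_i$, with norm $\|\cdot\|_w$. The Euclidean and Frobenius norms are both written $|\cdot|$. The identity on $V$ is $\mathrm{Id}$, and

$$\ell=1+\sqrt2\,\lceil\log_2d\rceil .$$

Steps along single edge vectors go back to Zangwill's convex simplex method [2]. Among later coordinate methods for linear constraints, [3] selects the step through an auxiliary problem involving the whole gradient, and [4] mainly treats one equation. Polynomial circuit augmentation methods for linear programs obtain their directions from an optimization oracle [5]. The random simplex walk of [6] is polynomial in a condition measure of $A$, and the polynomial method of [7] perturbs and rescales the polytope.

The closest earlier work is [8] and [10]. In [8], electrical flows are computed by random edge steps in one specially constructed basis, a low-stretch spanning tree. Theorem 3 shows that a general matrix need not have such a basis. In [10], the pivotal operation below is used to sample bases. What is new here is that its successive edge vectors, although strongly dependent, serve almost as well as independent ones.

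Our iterates lie in the relative interior of $R$, so the results do not give a polynomial pivot rule for the vertex-following simplex method. Nor do they improve the best known running times for linear programs or electrical flows.

## II Algorithm

**Pivotal operation** Let a basis $I$ and positive weights $w$ be given. Choose $j\in\bar I$ uniformly, and put $u=c(I,j)/\|c(I,j)\|_w$. Choose $i\in I\cup\{j\}$ with probability $w_iu_i^2$. Replace $I$ by $(I\cup\{j\})\setminus\{i\}$.

The new set is a basis, because $u_i\ne0$. We call $u$ the *direction* of the operation. For $w_i=x_i^{-2}$, the index $i$ leaves with probability proportional to $(c_i/x_i)^2$. The ordinary ratio test would take the largest $|c_i|/x_i$ among the decreasing variables.

The algorithm follows two barrier paths, as in the two-stage scheme of [16].

- In stage one the objective is $h(x)=\sum x_i/x_i^1$, and $D,\kappa$ are read as $0,1$.
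- In stage two $h=f$, and $D,\kappa$ are those of (H2).

Fix $0<\varepsilon\le\Delta$ and an integer $N=2^q\ge d$. Put

$$\Phi_t(x)=t\,h(x)-\sum_i\log x_i,\qquad \rho=\frac d{qN},\qquad \alpha=\frac1{1000\,q\,(\kappa+\sqrt{n\kappa})}.$$

**Algorithm** Begin in stage one with $x=x^1$, $t=1$ and any basis.

(1) Put $\bar x=x$ and $w_i=4/\bar x_i^2+t\kappa D_{ii}$. Perform $N$ pivotal operations without changing $x$.

(2) Perform $N$ more pivotal operations. At each one, with direction $u$, compute $s=\nabla\Phi_t(x)^Tu$ and replace $x$ by $x-\lambda\rho su$. Here $\lambda$ is the largest number in $[0,1]$ that keeps $x\ge\bar x/2$.

(3) In stage one, replace $t$ by $te^{-\alpha}$ if $t>1/(4000qn\Gamma)$, and otherwise enter stage two with $t=1/(4000q\Delta)$. If already in stage two, replace $t$ by $te^{\alpha}$ if $t<2n/\varepsilon$, and otherwise stop. Return to (1).

Steps (1) and (2) together are called a *sweep*.

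The rest of this section concerns pivotal operations with fixed weights. Rescaling the variables, we may assume in the lemmas and proofs that every $w_i=1$.

Suppose $|J|=m+k$ and $A^J$ has rank $m$. Let $P_J$ be the orthogonal projection onto the $k$-dimensional space of vectors of $V$ supported in $J$. Define a Markov chain of sets

$$\{1,\dots,n\}=J_d\supset J_{d-1}\supset\dots\supset J_0$$

by deleting $i$ from $J_k$ with probability $(P_{J_k})_{ii}/k$. This is reverse iterative volume sampling [11]. Write $P_k=P_{J_k}$.

**Lemma 1** (1) $J_0$ is a basis with law $\pi(I)=\det(A^I)^2/\det(AA^T)$. A pivotal operation amounts to drawing $J_1$ given $J_0$, and then drawing a new $J_0$ given $J_1$. Its direction satisfies $uu^T=P_1$. In particular $\pi$ is stationary.

(2) $\mathbb E[P_k/k\mid J_l]=P_l/l$ for $1\le k\le l\le d$.

**Proof** Put $\nu(J)=\det(A^J(A^J)^T)$. The rank-one determinant formula gives $\nu(J\setminus i)=\nu(J)(P_J)_{ii}$. So a complete chain of sets has probability $\nu(J_0)/(d!\,\nu(J_d))$. Hence $J_0$ has law $\pi$, and given $J_0$ the other indices are added in uniformly random order. The range of $P_1$ is spanned by the edge vector, so $(P_1)_{ii}=u_i^2$. This proves (1).

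If $(P_J)_{ii}>0$, then

$$P_{J\setminus i}=P_J-P_Je_ie_i^TP_J/(P_J)_{ii},$$

and otherwise $P_Je_i=0$. Averaging over $i$ gives $\mathbb E[P_{k-1}\mid J_k]=(1-1/k)P_k$. Iteration gives (2). ∎

We need two published facts. Let a law on $k$-element sets have a real stable generating polynomial, so that it is strongly log-concave. Consider the walk that deletes a uniform element and then adds an element with probability proportional to the weight of the resulting set. This walk has spectral gap at least $1/k$ [9]. From any state in the support, it comes within total variation distance $\eta$ of equilibrium in $O(k\log(k/\eta))$ steps [10].

Let $F$ assign to each basis a linear operator on the complexification of $V$. Put

$$F_k=\mathbb E[F(J_0)\mid J_k],\qquad \|F\|^2=\mathbb E|F_0|^2,\qquad \mathcal E=\mathbb E|F_0-F_1|^2 .$$

**Lemma 2** (1) $\mathbb E|F_0-F_k|^2\le k\,\mathcal E$ for $1\le k\le d$.

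(2) There is an absolute constant $C_0$ such that, after $N_0$ operations from any basis, the law of the basis is within $d\,e^{-N_0/(C_0d)}$ of $\pi$ in total variation.

**Proof** Given $J_k=J$, the generating polynomial of $J_0$ is proportional to $\det(A^J\operatorname{diag}(z)(A^J)^T)$. This is real stable, and taking complements preserves real stability. So the two facts apply to the $k$-element set $J\setminus J_0$.

The corresponding walk is the pivotal operation for $A^J$, and its Dirichlet form is $\mathbb E[\,|F_0-F_1|^2\mid J_k=J]$. Apply the gap bound to each entry of $F$ and average over $J$ to get (1). The mixing bound with $k=d$ gives (2). ∎

The next lemma is the central estimate. Comparing $P_1$ directly with its mean would lose a factor $\sqrt d$. We pass instead through $J_2,J_4,J_8,\dots$. At each scale, the factor $k$ in Lemma 2 is cancelled by the factor $1/k$ in Lemma 1.

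**Lemma 3** For every such $F$,

$$\Big|\big(\mathbb E|P_1F_1|^2\big)^{1/2}-\frac{\|F\|}{\sqrt d}\Big|\le\ell\sqrt{\mathcal E}.\tag{2.1}$$

Consequently, if $-1\le\beta<\ell^{-2}$, then

$$\mathbb E|F_1|^2+\beta\,\mathbb E|P_1F_1|^2\le\Big(1+\frac{\beta}{d(1-\beta\ell^2)}\Big)\|F\|^2 .\tag{2.2}$$

**Proof** Put $a_k=(\mathbb E|P_kF_k|^2/k)^{1/2}$, and let $1\le k\le l\le\min(2k,d)$. Since $F_l$ is a function of $J_l$, Lemma 1(2) gives

$$\mathbb E|P_kF_l|^2/k=\mathbb E\operatorname{tr}\big(F_l^*\,\mathbb E[P_k/k\mid J_l]\,F_l\big)=a_l^2 .$$

By the Markov property, $F_k-F_l=\mathbb E[F_0-F_l\mid J_k,J_l]$. The triangle inequality, Jensen's inequality and Lemma 2(1) now give

$$|a_k-a_l|^2\le\frac{\mathbb E|F_k-F_l|^2}{k}\le\frac{l\,\mathcal E}{k}\le2\mathcal E .$$

We can pass from $1$ to $d$ in $\lceil\log_2d\rceil$ such steps. At the end $P_d=\mathrm{Id}$, so $a_d=|F_d|/\sqrt d$. Lemma 2(1) also gives $\big|\,|F_d|-\|F\|\,\big|\le\sqrt{d\mathcal E}$. This proves (2.1).

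The left side of (2.2) equals $\|F\|^2-\mathcal E+\beta a_1^2$. Put $y=\|F\|/\sqrt d$. For $\beta>0$, Cauchy's inequality gives

$$a_1^2\le(y+\ell\sqrt{\mathcal E})^2\le\frac{y^2}{1-\beta\ell^2}+\frac{\mathcal E}{\beta}.$$

For $\beta<0$ it gives

$$y^2\le(a_1+\ell\sqrt{\mathcal E})^2\le(|\beta|^{-1}+\ell^2)(|\beta|a_1^2+\mathcal E).$$

In both cases $\beta a_1^2-\mathcal E\le\beta y^2/(1-\beta\ell^2)$. The case $\beta=0$ is immediate. ∎

**Lemma 4** Let the first basis have law $\pi$, and let $u_1,u_2,\dots$ be the successive directions. Let $z\in\mathbb C$ satisfy $\beta:=|z|^4-1<\ell^{-2}$, and put $M_k=\mathrm{Id}+(z-1)u_ku_k^T$. Then

$$\mathbb E|M_N\cdots M_1|^2\le d\exp\Big(\frac{N\beta}{2d(1-\beta\ell^2)}\Big).$$

**Proof** Let $I_k$ be the basis after $k$ operations. Define the Hermitian operators

$$X^k(I)=\mathbb E[M_k\cdots M_1M_1^*\cdots M_k^*\mid I_k=I],\qquad X^0=\mathrm{Id}.$$

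Let $J$ be the set of $m+1$ indices formed in operation $k$. The pair $(I_{k-1},J)$ has the law of $(J_0,J_1)$, and $M_k$ depends only on $J$. Given $I_{k-1}$, the set $J$ is independent of the past. Given $J$, so is $I_k$. Hence, with $F=X^{k-1}$,

$$X^k(I_k)=\mathbb E[M_kF_1M_k^*\mid I_k],\qquad\text{so}\qquad \|X^k\|^2\le\mathbb E|M_kF_1M_k^*|^2 .$$

Split $F_1$ into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$ along $u_k$ and its orthogonal complement. Since $|Y_{12}|=|Y_{21}|$ and $2|z|^2\le|z|^4+1$,

$$|M_kF_1M_k^*|^2=|z|^4|Y_{11}|^2+2|z|^2|Y_{12}|^2+|Y_{22}|^2\le|F_1|^2+\beta|P_1F_1|^2 .$$

By (2.2), each operation multiplies $\|X^k\|^2$ by at most $\exp\big(\beta/(d(1-\beta\ell^2))\big)$. Finally, $\|X^0\|=\sqrt d$ and

$$\mathbb E|M_N\cdots M_1|^2=\mathbb E\operatorname{tr}X^N(I_N)\le\sqrt d\,\|X^N\|.\qquad∎$$

**Theorem 1** Let $A$, the positive weights $w$ and the first basis be arbitrary. Perform $N_0$ pivotal operations, and let $u_1,\dots,u_N$ be the directions of the next $N$. For $0<\gamma\le\frac12$, the inequalities

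$$(1-\gamma)\frac Nd\|v\|_w^2\le\sum_{k=1}^N\langle u_k,v\rangle_w^2\le(1+\gamma)\frac Nd\|v\|_w^2\tag{2.3}$$

hold simultaneously for all $v\in V$, except with probability at most

$$d\,e^{-N_0/(C_0d)}+2d\,e^{-\gamma^2N/(12d\ell^2)} .$$

**Proof** By Lemma 2(2), the first term pays for replacing the law of the basis by $\pi$. As in [12], we use the multivariate Golden–Thompson inequality [13]. In the Frobenius norm, and after Jensen's inequality, it states that for a fixed probability density $\omega$ on $\mathbb R$ and all Hermitian $H_k$,

$$\operatorname{tr}e^{2\sum H_k}\le\int\big|e^{(1+\mathrm i\tau)H_N}\cdots e^{(1+\mathrm i\tau)H_1}\big|^2\,\omega(\tau)\,d\tau .$$

Put $S=\sum u_ku_k^T$, regarded as an operator on $V$. Take $H_k=\frac\theta2u_ku_k^T$ with $|\theta|\le1/(12\ell^2)$. For every $\tau$, Lemma 4 applies with $\beta=e^{2\theta}-1$. Since $\ell^2>5$, we have $|\beta|\le2.1|\theta|$ and $\beta\le2\theta+2.1\theta^2$. Therefore

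$$\frac{\beta}{2(1-\beta\ell^2)}=\frac\beta2+\frac{\beta^2\ell^2}{2(1-\beta\ell^2)}\le\theta+3\theta^2\ell^2 ,$$

and so

$$\mathbb E\operatorname{tr}e^{\theta S}\le d\exp\big((\theta+3\theta^2\ell^2)N/d\big).$$

Markov's inequality with $\theta=\pm\gamma/(6\ell^2)$ bounds the largest and the smallest eigenvalue of $S$ as claimed. ∎

Thus $O(d\log^3d)$ operations suffice for $\gamma=\frac12$, while $d$ are needed merely to span $V$. The general Markov chain bound of [12], which uses only the spectral gap, gives $O(d^2\log d)$.

## III Rate of convergence

We begin with equality constraints alone, where the effect of pivoting can be isolated.

**Theorem 2** Let $x^*$ minimize $\|x-y\|_w^2$ subject to $Ax=b$, and let $0<\varepsilon<1$. Start from any solution $x^0$ of $Ax=b$ and any basis. At each pivotal operation, minimize exactly along its direction. After $O(d\log^2d\,\log(d/\varepsilon))$ operations,

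$$\mathbb E\|x-x^*\|_w^2\le\varepsilon\|x^0-x^*\|_w^2 .$$

If $A$ is the reduced incidence matrix of a connected graph with $n$ edges, this takes $O(n\log^3n\,\log(n/\varepsilon))$ arithmetic operations.

**Proof** Take $w_i=1$ by rescaling. A step multiplies $x-x^*$ by the projection $\mathrm{Id}-uu^T$, so the error never grows. Apply Lemma 2(2) to the first $N_0$ steps, and Lemma 4 with $z=0$ to the next $N$. The expected ratio of the squared errors is at most

$$d\,e^{-N_0/(C_0d)}+d\,e^{-N/(2d(1+\ell^2))}.$$

This proves the first claim.

For a graph, in the original variables, a basis is a spanning tree and an edge vector is a signed fundamental cycle. A step does three things:

- it sums $w_i$ and $\pm w_i(x_i-y_i)$ along the cycle;
- it adds a constant flow around the cycle;
- it removes a cycle edge with probability proportional to $w_i$.

Store the two sums for the path segments of a dynamic tree [14]. Adding flow changes the second sum by a multiple of the first, so it can be done lazily. The leaving edge is found by searching the partial sums of $w_i$, as in [10]. Each step therefore costs $O(\log n)$ amortized operations. ∎

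So the cycle method of [8] needs no low-stretch tree if the tree is allowed to move. For general matrices, no fixed basis can replace the pivoting.

**Theorem 3** There is an absolute constant $C$ such that, for every large $d$, some $d\times2d$ matrix $A$ has the following property. Let $x^*=(1,\dots,1)^T$, $b=Ax^*$ and $f(x)=\frac12|x-x^*|^2$. Fix any basis $I$, any probabilities $p_j$ and any factors $\eta_j\in[0,2]$, for $j\in\bar I$. At each step draw $j$ independently with probability $p_j$, and put

$$x^{k+1}=x^k-\eta_j\big(\nabla f(x^k)^Tu^j\big)u^j,\qquad u^j=c(I,j)/|c(I,j)| .$$

Then there are feasible points $x^0\ne x^*$, arbitrarily close to $x^*$, for which all iterates are positive and

$$\mathbb E|x^k-x^*|\ge(1-Cd^{-3/2})^k\,|x^0-x^*|\qquad\text{for all }k.$$

**Proof** Let $Y$ be a $2d\times d$ standard Gaussian matrix with rows $y_j$, and put $r=\lceil\sqrt d\rceil$. With probability tending to one, the following hold.

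(a) The singular values of $Y$ lie in $[\sqrt d/3,\,3\sqrt d]$ (see [15]), every $|y_j|^2\ge d/2$, and any $d$ rows are independent.

(b) Whenever $S\subset U$, $|S|=r$ and $|U|=d$, some $y_j$ with $j\in S$ has squared distance at most $20r$ from the span of the rows in $U\setminus S$.

To check (b), fix $S$ and $U$. The $r$ squared distances are independent $\chi^2_r$ variables. Each exceeds $20r$ with probability at most $2^{r/2}e^{-5r}\le e^{-4r}$. There are at most $9^d$ pairs $(S,U)$, and $9^de^{-4r^2}\to0$.

Fix such a $Y$, and choose $A$ so that $V$ is the range of $Y$. Take $U=\bar I$, and let $S$ consist of the $r$ indices with the smallest $p_j$. Let $j$ be given by (b). Then $p_j\le2/d$.

We have $u^j=Y\xi/|Y\xi|$ for a unit vector $\xi$ orthogonal to the rows in $U\setminus j$. Hence $(u^j_j)^2\le180r/d$. Let $v$ be the projection of $e_j$ onto $V$. Then

$$|v|^2=y_j^T(Y^TY)^{-1}y_j\ge\tfrac1{18},\qquad v^Tu^k=u^k_j=0\quad(k\in U\setminus j).$$

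Testing on $v$ shows that $M=\sum_kp_k\eta_ku^k(u^k)^T$ has an eigenvalue $O(d^{-3/2})$ on $V$. Take $x^0-x^*$ to be a corresponding eigenvector of length less than $1$. No step increases the error, so the iterates stay positive. The bound follows from

$$\mathbb E(x^k-x^*)=(\mathrm{Id}-M)^k(x^0-x^*).\qquad∎$$

We now return to the Algorithm, and assume (H1) and (H2). In a sweep, define $g(x)\in V$ by

$$\langle g(x),v\rangle_w=\nabla\Phi_t(x)^Tv\qquad(v\in V),$$

and put $\sigma=\|g(\bar x)\|_w$. Call the sweep *good* if the directions of step (2) satisfy (2.3) with $\gamma=\frac12$.

**Lemma 5** Every step keeps $x$ feasible and positive and does not increase $\Phi_t$. A good sweep decreases $\Phi_t$ by at least $\min(1,\sigma^2)/(25q)$.

**Proof** The iterates lie in $\Omega=\{x\in R\mid x\ge\bar x/2\}$. On $\Omega$ we have $0\le v^T\nabla^2\Phi_t\,v\le\|v\|_w^2$ for $v\in V$. So $g$ is $1$-Lipschitz on $\Omega$ in the norm $\|\cdot\|_w$.

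Number the steps $k=0,\dots,N-1$, and write $x^{(k+1)}=x^{(k)}-\lambda_k\rho s_ku_k$. Since $\rho\le1$, step $k$ decreases $\Phi_t$ by at least

$$\tfrac12\lambda_k\rho s_k^2\ge(\lambda_k\rho s_k)^2/(2\rho).\tag{3.1}$$

Let the sweep be good, and put $K=N/d$, so that $\rho=1/(qK)$. By duality, the upper bound in (2.3) gives

$$\Big\|\sum\xi_ku_k\Big\|_w^2\le\tfrac32K\sum\xi_k^2\qquad\text{for all real }\xi_k.\tag{3.2}$$

Suppose first that some $\lambda_k<1$. Then a coordinate of $x^{(k+1)}$ equals $\bar x_i/2$, so $\|x^{(k+1)}-\bar x\|_w\ge1$. By (3.1) and (3.2), the total decrease is at least $1/(3K\rho)=q/3$, which is enough.

Now suppose that all $\lambda_k=1$. We use the dyadic decomposition of Rademacher and Menshov. With $k_r=2^r\lfloor k/2^r\rfloor$,

$$g(x^{(k)})-g(\bar x)=\sum_{r=0}^{q-1}\delta_{r,k},\qquad \delta_{r,k}=g(x^{(k_r)})-g(x^{(k_{r+1})}).$$

Fix $r$, and consider a dyadic block of $2^{r+1}$ indices. On its first half $\delta_{r,k}=0$. On its second half $\delta_{r,k}$ is one fixed vector. By the Lipschitz property and (3.2), the squared norm of this vector is at most $\frac32K\rho^2\sum s_k^2$, where the sum runs over the first half.

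Apply the upper bound in (2.3) to this vector and add over the blocks. With $s=(s_0,\dots,s_{N-1})$, we get

$$\sum_k\langle u_k,\delta_{r,k}\rangle_w^2\le(\tfrac32K\rho)^2|s|^2 .$$

Since $s_k=\langle u_k,g(x^{(k)})\rangle_w$, the lower bound in (2.3) and the triangle inequality give

$$\sqrt{K/2}\;\sigma\le\Big(\sum_k\langle u_k,g(\bar x)\rangle_w^2\Big)^{1/2}\le(1+\tfrac32qK\rho)|s|=\tfrac52|s| .$$

By (3.1), the decrease is at least $\rho|s|^2/2\ge\sigma^2/(25q)$. ∎

Let $x(t)$ be the minimizer of $\Phi_t$ over the positive points of $R$, and put $G_t(x)=\Phi_t(x)-\Phi_t(x(t))$.

**Lemma 6** (1) If $G_t(\bar x)\le\kappa/16$, then $\min(1,\sigma^2)\ge G_t(\bar x)/(5\kappa)$.

(2) If $G_t(x)\le n/16$, then

$$\Big|\frac{\partial G_t(x)}{\partial\log t}\Big|=t\,|h(x)-h(x(t))|\le2\sqrt{nG_t(x)} .$$

**Proof** (1) Since $G_t(\bar x)/(5\kappa)\le1/80$, we may assume $\sigma\le1/8$. Put

$$v=x(t)-\bar x,\qquad a=\Big(\sum v_i^2/\bar x_i^2\Big)^{1/2},\qquad a'=(t\kappa\,v^TDv)^{1/2}.$$

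Then $\|v\|_w\le2a+a'$. Expand $\Phi_t$ at $\bar x$, using (H2) and the inequality $r-\log(1+r)\ge r^2/(2+2|r|)$. This gives

$$G_t(\bar x)\le\Big(2\sigma a-\frac{a^2}{2+2a}\Big)+\Big(\sigma a'-\frac{a'^2}{2\kappa}\Big).$$

The first bracket is at most $4\sigma^2$ if $a\le1$, and at most $0$ if $a>1$. The second is at most $\kappa\sigma^2/2$. Hence $G_t(\bar x)\le5\kappa\sigma^2$.

(2) The equality is the envelope theorem. Put $G=G_t(x)$, $r_i=x_i/x_i(t)$ and $\psi_i=r_i-1-\log r_i$. By definition,

$$t\,(h(x)-h(x(t)))=G+\sum\log r_i .$$

By convexity and the optimality of $x(t)$, the left side is at least $\sum(r_i-1)$. So $\sum\psi_i\le G$.

We have $\psi_i\ge\frac12\log^2r_i$ for $r_i\ge1$, and $\psi_i\ge\frac12(1-r_i)^2$ for $r_i<1$. In both cases $|\log r_i|\le\psi_i+\sqrt{2\psi_i}$. Therefore

$$t\,|h(x)-h(x(t))|\le2G+\sqrt{2nG}\le2\sqrt{nG}.\qquad∎$$

**Theorem 4** Assume (H1) and (H2). Let $0<\varepsilon\le\Delta$ and $0<p<1$, and put

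$$\Lambda=1+\log(n\Gamma\Delta/\varepsilon),\qquad H=n\kappa\Lambda/p .$$

Let $N$ be the least power of two not below $C_1d\ell^2\log H$, where $C_1$ is a sufficiently large absolute constant. Then the Algorithm generates only feasible points and stops after

$$O\big(d\,(\kappa+\sqrt{n\kappa})\,\Lambda\log^4H\big)$$

pivotal operations, with an absolute implied constant. Each operation uses one column of the tableau and at most one component of the reduced gradient. With probability at least $1-p$, the final point satisfies $f(x)-\min_Rf\le\varepsilon$.

**Proof** By step (3), the number of sweeps is

$$O\big(q(\kappa+\sqrt{n\kappa})(\Lambda+\log q)\big).$$

Each sweep has $2N$ operations. We have $q=O(\log H)$ and, because $\Lambda\ge\log n$, also $\ell^2(\Lambda+\log q)=O(\Lambda\log^2H)$. This gives the count.

The weights are fixed during a sweep. So by Theorem 1, whatever happened earlier, a sweep fails to be good with probability at most $3dH^{-C_1/C_2}$, where $C_2$ is absolute. There are $O(q^2H)$ sweeps, and $q=O(\log(C_1H))$. For large $C_1$, all sweeps are therefore good with probability at least $1-p$. Assume that they are.

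Put $G^*=\min(\kappa,n)/16$, using the $\kappa$ of the current stage. We claim that every sweep begins with $G_t(x)\le G^*$. At the start $\nabla\Phi_1(x^1)=0$, so $G_1(x^1)=0$. If a sweep begins with $G_t\le G^*$, then by Lemmas 5 and 6(1) it ends with

$$G_t(x)\le G^*-\frac{G^*}{125\kappa q}.\tag{3.3}$$

Within a stage, step (3) changes $\log t$ by $\alpha$ in absolute value. Make this change continuously. As long as $G_t(x)\le G^*$, Lemma 6(2) bounds the increase of $G_t(x)$ by

$$2\alpha\sqrt{nG^*}<\frac{G^*}{125\kappa q}.$$

So $G_t(x)$ never reaches $G^*$.

At the change of stage, (3.3) reads $G_t(x)\le\frac1{16}-\frac1{2000q}$. The old and the new $\Phi_t$ differ by a function whose oscillation on $R$ is at most

$$\frac{n\Gamma}{4000qn\Gamma}+\frac{\Delta}{4000q\Delta}=\frac1{2000q}.$$

Hence stage two begins with $G_t(x)\le\frac1{16}\le G^*$. This proves the claim.

At termination $t\ge2n/\varepsilon$ and $G_t(x)\le n/16$. Lemma 6(2) gives $t(f(x)-f(x(t)))\le n$. For an optimal solution $x^*$, convexity and the optimality of $x(t)$ give

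$$t\,(f(x(t))-f(x^*))\le\sum_i\big(1-x_i^*/x_i(t)\big)\le n .$$

Thus $f(x)-f(x^*)\le2n/t\le\varepsilon$. ∎

For $\kappa\ge n$, the method uses the equivalent of $\kappa\Lambda$ full reduced gradients, up to logarithmic factors. This is the rate of the gradient projection method, obtained here without any projection onto $R$.

**Theorem 5** Assume (H1), and let $f$ be linear. With $\kappa=1$ and the notation of Theorem 4, the Algorithm stops after $O(d\sqrt n\,\Lambda\log^4H)$ pivotal operations. At most $d$ further steps with the ordinary ratio test then lead to a vertex, which is $\varepsilon$-optimal with probability at least $1-p$.

In particular, suppose that $A$, $b$, $f$ and $x^1$ are rational, with total encoding length $L$. Then an optimal vertex is found with probability at least $1-p$ in $O(n^{3/2}L\log^4(nL/p))$ pivots.

**Proof** The first count is Theorem 4. Suppose that a nonbasic variable $x_j$ is positive. Move along whichever of $\pm c(I,j)$ does not increase $f$, until a variable blocks the move at zero. This must happen because $R$ is bounded. If the blocking variable is basic, exchange it with $j$.

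In either case the number of positive nonbasic variables falls by one. After at most $d$ such steps the point is a vertex, and its cost has not increased.

For rational data, Cramer's rule allows $\Gamma,\Delta=2^{O(L)}$. It also shows that distinct vertex values differ by at least $2^{-O(L)}$. Choose $\varepsilon$ below this difference, so that $\Lambda=O(L)$ and every $\varepsilon$-optimal vertex is optimal. ∎
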